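# Minimum-Time Interception by Dubins Vehicles in Strong Incompressible Drift Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Minimum-Time Intercept Problem (MTIP) for a Dubins vehicle of unit speed and turning radius $\rho$ in $\mathbb R^n$, $n\ge2$. The vehicle is carried by a known, unsteady drift field that may be much faster than the vehicle itself. The field is bounded, continuous, incompressible, and uniformly Hölder continuous in space (a Dini-type condition suffices).

Suppose that the target's speed, relative to the field averaged over some scale $\ell$, is everywhere at most $\nu<1$. We prove that a target at initial distance $d_0$ can be intercepted exactly, with any impact heading, at every time $t\ge\max\{d_0/(1-\nu-\varepsilon),\,T_0\}$. For a field with Lipschitz constant $\Lambda$ one can take $T_0=C(\ell+\rho\log(2+\rho\Lambda))$, where $C$ depends only on $n$, $\varepsilon$ and the bound on the field. The threshold $\nu<1$, the factor $1/(1-\nu)$ and the logarithm are sharp.

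For periodic fields and targets slower than the vehicle's effective speed, one fixed-point equation determines the minimum intercept time up to a bounded error. For steady ergodic random fields whose mean is slower than the vehicle, the same equation determines it to leading order.

## 1 Introduction

A fixed-wing aircraft or an underwater glider advances through the surrounding fluid at a nearly constant speed and turns at a bounded rate. Its standard model is the Dubins vehicle [1]. The MTIP asks for the earliest time at which such a vehicle can meet a target whose trajectory is known. This paper treats the MTIP when the fluid moves as well, with a velocity that varies in space and time and may far exceed the vehicle's speed.

In a fluid at rest the problem is well understood. A slower target can always be intercepted, a comparison of speeds that goes back to Cockayne [2]. Meyer, Isaiah and Shima [3] related the intercept time to a fixed-point equation. Zheng, Shao, Chen and Zhao [4] showed that four types of path suffice in the plane, although the set of possible arrival times at a point may have a gap. Prescribed terminal headings were treated in [5, 6], and reachable sets in space in [7]. A constant drift reduces to a moving target by a change of frame, and this case was analyzed in [4, 8, 9, 10].

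Real winds and currents are not constant, and no change of frame removes them. Where they are faster than the vehicle, even the existence of an intercepting path is unclear. For an *omnidirectional* vehicle, which can change its velocity instantly, Burago, Ivanov and Novikov [11, 12] answered this question. In a bounded, locally Lipschitz, incompressible flow whose large-scale spatial averages are slower than the vehicle, every point can be reached at every sufficiently large time, with an asymptotically sharp bound on that time. Related results appear in [13, 14]. The limit shape of the omnidirectional reachable set was obtained in [15, 16] for periodic flows and in [17] for steady random flows.

These results rely on the fact that an omnidirectional reachable set gains volume at a rate given by its perimeter. A Dubins vehicle does not have this property. Indeed, the theorem of [12] is false for Dubins vehicles, as Case D of Section 5 shows. To our knowledge, no general existence theorem was available for Dubins vehicles in strong, unsteady flows on $\mathbb R^n$.

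This paper proves such a theorem for bounded incompressible fields with a mild uniform modulus of continuity. Any curve that is uniformly slower than the vehicle relative to the nearby *averaged* drift can be met exactly, at any sufficiently late time and with any heading (Theorem 1). A sharp bound for the MTIP follows (Theorem 2). In this bound the turning constraint affects only the waiting time $T_0$. The waiting time grows like the logarithm of the Lipschitz constant of the field, and this growth cannot be avoided.

For periodic fields, the reduction to a constant drift survives in a precise form. Up to a bounded shift in time, the Dubins vehicle behaves like an omnidirectional vehicle with a convex velocity set in the constant mean drift (Theorem 3). The same holds asymptotically for steady ergodic random fields whose mean is slower than the vehicle (Theorem 4).

The main new tool is an isoperimetric inequality for the reachable set at a fixed heading, in which the volume produced by turning takes the place of the perimeter (Lemma 2). Its constant involves no derivative of the field. Several other ideas are borrowed:

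- Growing the forward and backward reachable sets until they meet follows [12].
- The use of Bogovskii's operator in space-time comes from kinetic theory [18].
- The halving argument for periodic fields is due to Burago [19], and was applied to Hamilton–Jacobi equations by Tran and Yu [20].
- The inducing argument for random fields follows [17].

Section 2 formulates the problem. Section 3 analyzes the reachable set and states the general theorems, and Section 4 treats periodic and random fields. Section 5 gives examples that establish sharpness. The proofs for Sections 3 and 4 are collected in two appendices.

## 2 Preliminary

This section states the problem and the assumptions on the drift field.

### 2.1 Problem formulation

Let $n\ge2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. A *configuration* of the pursuer is a pair $(x,\omega)\in\mathbb R^n\times\mathbb S$ of a position and a heading. With the speed through the fluid normalized to one, the motion obeys

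$$\dot x=\omega+w(t,x),\qquad |\dot\omega|\le 1/\rho, \tag{1}$$

where $\rho>0$ is the minimum turning radius and $w$ is the drift field. For $n=2$ and $\omega=(\cos\theta,\sin\theta)$, this is the usual Dubins model.

A *feasible path* is a Lipschitz curve $(x(\cdot),\omega(\cdot))$ that satisfies (1) almost everywhere. If $w$ is locally Lipschitz in $x$, the initial position and the heading history determine the path. For rougher fields, our statements concern the existence of feasible paths.

The target follows a Lipschitz curve $E:[0,\infty)\to\mathbb R^n$. Both $E$ and $w$ are known to the pursuer.

**Problem 1 (MTIP).** Given a configuration $(x_0,\omega_0)$ at time $0$, find the least $t_m\ge0$ for which some feasible path satisfies $x(t_m)=E(t_m)$. The impact heading $\omega(t_m)$ may be free or prescribed.

We write $d_0=|E(0)-x_0|$.

### 2.2 The drift field

The field $w:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is continuous. Its spatial modulus of continuity is

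$$\sigma(r)=\sup\{|w(t,x)-w(t,x')|:\ t\in\mathbb R,\ |x-x'|\le r\}.$$

Unless stated otherwise, we assume the following.

- **(A1)** $|w|\le M$ for some $M\ge1$.
- **(A2)** $\operatorname{div}_x w=0$ in the sense of distributions.
- **(A3)** $\displaystyle \Gamma:=\int_0^\rho\sqrt{\sigma(r)}\,\frac{dr}{r}<\infty$.

The function $\sigma$ is nondecreasing and bounded by $2M$, and $\sigma(kr)\le k\sigma(r)$ for positive integers $k$. Every uniformly Hölder field satisfies (A3): if $\sigma(r)\le\Lambda r^\alpha$ with $0<\alpha\le1$, then splitting the integral where $\Lambda r^\alpha=2M$ gives

$$\Gamma\le C(M)\,\alpha^{-1}\log(2+\Lambda\rho^\alpha). \tag{2}$$

**Definition 1 (Mean drift).** A *mean drift at scale $\ell\ge0$* is a convolution $\bar w=\eta*w$, where $\eta$ is any probability measure supported in the closed ball of radius $\ell$ about the origin of space-time $\mathbb R^{1+n}$.

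Thus one may average over space, over time, or over both.

### 2.3 Notations and definitions

The letters $C$ and $c$ denote positive constants that depend only on $n$ and $M$ and may change from line to line. Further dependence is shown by a subscript. We write $|\cdot|$ also for Lebesgue measure, $B(x,R)$ for an open ball, and $d\omega$ for the uniform probability measure on $\mathbb S$. The standard basis is $e_1,\dots,e_n$, and $e=e_n$.

Let $U_\omega(t)$ be the set of positions that the pursuer can occupy at exactly time $t$ with heading $\omega$. It is empty for $t<0$. By the Arzelà–Ascoli theorem, the set $\{(t,x,\omega):x\in U_\omega(t)\}$ is closed. Set

$$u_\omega(t,x)=\mathbf 1_{U_\omega(t)}(x),\qquad V_\omega(t)=|U_\omega(t)|,\qquad u=u_e,\qquad V=V_e .$$

Let $D_\omega=\partial_t+(w+\omega)\cdot\nabla$, where $\nabla$ is the spatial gradient. The *production* at heading $\omega$ is the distribution $m_\omega=D_\omega u_\omega$, defined by

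$$\langle m_\omega,\varphi\rangle=-\iint u_\omega\,D_\omega\varphi\,dx\,dt .$$

It records where new points enter $U_\omega$, as opposed to being carried along with it.

## 3 Characterizing the solution of the MTIP

This section describes the reachable set and deduces the general bound on the intercept time. The proofs are given in Appendix A.

In Lemmas 1–6 we take $x_0=0$ and assume that $w$ is smooth. No constant depends on the smoothness, and the theorems do not require it.

The first lemma says that reachable sets at different headings can differ only where volume is being produced.

**Lemma 1.** *The following statements hold.*

*(1) Let $\omega(\cdot)$ satisfy $|\dot\omega|\le1/\rho$ on $[a,b]$, and let $\varphi\ge0$ be Lipschitz with compact support. Then*

$$\Big[\int\varphi\,u_{\omega(t)}\,dx\Big]_{t=a}^{t=b}\ \ge\ \int_a^b\!\!\int u_{\omega(t)}\,D_{\omega(t)}\varphi\,dx\,dt, \tag{3}$$

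*and $V_{\omega(b)}(b)\ge V_{\omega(a)}(a)$.*

*(2) Each $m_\omega$ is a nonnegative measure, and $m_\omega(Z)\le CR^n$ for every space-time cube $Z$ of side $R$. If the angle between $\omega$ and $e$ is at most $\delta$, then*

$$m_\omega\big((a,b)\times\mathbb R^n\big)\le V(b+\rho\delta)-V(a-\rho\delta).$$

*(3) For every unit-speed great-circle arc $\gamma:[0,\delta]\to\mathbb S$, we have, as measures on space-time,*

$$|u_{\gamma(0)}-u_{\gamma(\delta)}|\le\rho\int_0^\delta m_{\gamma(s)}\,ds .$$

For $0<\delta\le1$, consider the $n+1$ headings

$$\theta_0=e,\qquad \theta_j=e\cos\delta+e_j\sin\delta\quad(1\le j<n),\qquad \theta_n=e\cos\delta-e_1\sin\delta .$$

Let $\gamma_j$ be the arc of length $\delta$ from $e$ to $\theta_j$, and put

$$m^\delta=\sum_{j=0}^n m_{\theta_j}+\frac1\delta\sum_{j=1}^n\int_0^\delta m_{\gamma_j(s)}\,ds .$$

Both bounds of Lemma 1(2) hold for $m^\delta$, with an extra factor $2n+1$.

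A turn through the angle $\delta$ changes the lateral velocity by about $\delta$ and the forward velocity by about $\delta^2$. The following boxes are adapted to this. The small constant $\kappa=\kappa(n,M)$ is fixed in Appendix A.

**Definition 2.** For $r>0$ let $P=(-r,r)^{n-1}\times(-\delta r,\delta r)$. An *$(r,\delta)$-box* is a set

$$Q=\{(t,x):\ a<t<a+\kappa r/\delta,\ \ x-z(t)\in P\},$$

where $z$ is a smooth curve and $|w+e-\dot z|\le2nM\delta^2$ on $Q$. For $\delta=1$ every constant curve $z$ qualifies, and we then call the box *fixed*.

**Lemma 2 (Isoperimetric inequality).** *If $\bar u$ is the mean of $u$ over an $(r,\delta)$-box $Q$, then*

$$\bar u\,(1-\bar u)\,|Q|\le C\,(r/\delta+\rho\delta)\,m^\delta(Q).$$

Lemma 2 has two consequences. The first is that no field can keep the reachable set finely mixed with its complement throughout a large region.

**Lemma 3.** *Let $Z$ be a space-time cube of side $R$, let $\omega\in\mathbb S$, and let $h\in\mathbb R^{1+n}$ satisfy $|h|+\rho\le R$. Then*

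$$\int_Z|u_\omega-u|\le C\rho R^n,\qquad \int_Z|u(\cdot+h)-u|\le C(|h|+\rho)R^n .$$

The second is that the reachable set grows at a definite rate. This is the only place where (A3) is used.

**Lemma 4.** *If $r\ge\rho$ and $t\ge C(r+\rho\Gamma)$, then $V(t)\ge r^n$.*

A large set that is not finely mixed must almost fill a large ball.

**Lemma 5.** *Let $0<\beta<1$ and $R\ge\pi(M+1)\rho+\rho\Gamma$. There are a time $a\in[R,C_\beta R]$ and a point $x_a$ with $|x_a|\le C_\beta R$ such that*

$$|B(x_a,R)\setminus U_\omega(a)|\le\beta R^n\quad\text{for all }\omega\in\mathbb S .$$

Finally, an almost full ball cannot quickly become almost empty while it moves more slowly than the vehicle relative to the mean drift.

**Lemma 6.** *Let $\bar w$ be a mean drift at scale $\ell$, and let $0<\varepsilon<1$ and $b-a\ge R\ge\ell+\rho$. Let $z:[a-R,b+R]\to\mathbb R^n$ be Lipschitz, with $|\dot z(t)-\bar w(t,x)|\le1-\varepsilon$ for almost every $t$ and all $x$ with $|x-z(t)|\le(M+3)R$. Suppose that, for all $\omega\in\mathbb S$,*

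$$|B(z(a),R)\setminus U_\omega(a)|\le\beta R^n,\qquad |B(z(b),R)\cap U_\omega(b)|\le\beta R^n .$$

*Then*

$$1\le C_\varepsilon\Big(\beta+\frac{b-a}{R}\sqrt{\frac{\ell+\rho}{R}}\Big).$$

Applying Lemma 5 forward and backward in time, and joining the two balls by Lemma 6, gives the main result.

**Theorem 1.** *Assume (A1)–(A3). Let $\bar w$ be a mean drift at scale $\ell$, and let $0<\varepsilon<1$. There is a constant $C_\varepsilon$, depending only on $n$, $M$ and $\varepsilon$, such that*

$$T_0=C_\varepsilon\,(\ell+\rho+\rho\Gamma) \tag{4}$$

*has the following property. Let $t_1-t_0\ge T_0$, and let $y:[t_0,t_1]\to\mathbb R^n$ be a Lipschitz curve with*

$$|\dot y(t)-\bar w(t,x)|\le1-\varepsilon\quad\text{for almost every $t$ and all $x$ with }|x-y(t)|\le T_0 . \tag{5}$$

*Then, for all headings $\omega_0$ and $\omega_1$, some feasible path leads from $(y(t_0),\omega_0)$ at time $t_0$ to $(y(t_1),\omega_1)$ at time $t_1$. The path can be chosen so that $|x(t)-y(t)|\le2(M+1)T_0$ throughout.*

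Condition (5) restricts only the averaged field. Along $y$, the true field may oppose the motion at $M$ times the vehicle's speed.

**Theorem 2.** *Assume (A1)–(A3). Suppose that, for some mean drift at scale $\ell$,*

$$|\dot E(t)-\bar w(t,x)|\le\nu<1\quad\text{for almost every $t\ge0$ and all }x .$$

*Let $0<\varepsilon<1-\nu$, and let $T_0$ be as in (4). From every initial configuration, the target can be intercepted with any impact heading at every time*

$$t\ \ge\ \max\Big\{\frac{d_0}{1-\nu-\varepsilon},\ T_0\Big\}. \tag{6}$$

*In particular, the MTIP has a solution, and $t_m$ is at most the right-hand side of (6).*

By (2), for a field with spatial Lipschitz constant $\Lambda$ we may use $T_0=C_\varepsilon(\ell+\rho\log(2+\rho\Lambda))$ in (6). Gaps in the set of arrival times, of the kind discussed in [4, 6], can occur only before the time in (6).

**Remark 1.** The omnidirectional result [12, Corollary 1.3] is a limiting case of Theorem 2. Given a bounded continuous incompressible field, mollify it at scale $\rho$, so that $\Gamma\le C$ by (2). Apply Theorem 2 to a target at rest and let $\rho\to0$. A subsequence of the paths converges to a path with $|\dot x-w|\le1$.

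## 4 The intercept time in periodic and random drift fields

Theorem 2 is an upper bound, and a favorable field may allow a faster interception. For periodic and random fields we now determine the intercept time from both sides. The proofs are given in Appendix B.

For a compact convex set $K$ containing the unit ball, let $N_K(p)=\min\{\lambda\ge0:p\in\lambda K\}$.

### 4.1 Periodic fields

A field is *periodic* if it is invariant under a lattice of full rank in $\mathbb R^{1+n}$. Steady fields that are periodic in space are included.

**Theorem 3.** *Let $w$ be periodic, with mean $w_0$, and satisfy (A1)–(A3). There are a compact convex set $K$ containing the closed unit ball and a number $\tau>0$, both depending only on $w$ and $\rho$, with the following properties for every initial configuration.*

*(1) Every position reachable at time $t$ lies in $x_0+tw_0+(t+\tau)K$.*

*(2) For $t\ge\tau$, every point of $x_0+tw_0+(t-\tau)K$ is reachable at exactly time $t$ with every heading.*

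*(3) If $\dot E-w_0\in\nu K$ almost everywhere, with $0\le\nu<1$, then the equation*

$$t=N_K\big(E(t)-x_0-tw_0\big) \tag{7}$$

*has a unique solution $t_*\ge0$, and $|t_m-t_*|\le\tau/(1-\nu)$.*

*Moreover, a target of constant velocity $v$ can be intercepted for all values of $E(0)$ if and only if $v-w_0$ lies in the interior of $K$.*

The mean $w_0$ may be arbitrarily large. Equation (7) plays the role of the fixed-point equations of [3, 4]. Since $K$ contains the unit ball, periodic eddies delay the reachable set by at most a bounded time in comparison with the constant drift $w_0$, whatever the turning radius.

### 4.2 Random fields

**Theorem 4.** *Let $w=w(x)$ be a steady random field that is stationary and ergodic under the translations of $\mathbb R^n$ and satisfies (A1)–(A3) almost surely. Assume that $w_0=\mathbb E\,w(0)$ satisfies $|w_0|<1$. Then there is a deterministic compact convex set $K$, containing the closed unit ball, such that almost surely the following hold for every initial configuration.*

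*(1) For each $0<\varepsilon<1$ and all sufficiently large $t$, statements (1) and (2) of Theorem 3 hold with $\tau=\varepsilon t$.*

*(2) For each $0\le\nu<1$, we have $t_m/t_*\to1$ as $d_0\to\infty$, uniformly over targets with $\dot E-w_0\in\nu K$. Here $t_*$ solves (7).*

Theorem 4 needs no uniform bound on local averages. The field may contain arbitrarily large regions in which it is nearly constant and faster than the vehicle.

## 5 Examples

The following planar examples test the hypotheses and the bounds of Section 3.

### 5.1 Case A: the threshold and the leading factor

Let $w$ be constant. In the frame moving with the fluid, let the target move directly away from $x_0$ at speed $\nu$. Then $t_m\ge d_0/(1-\nu)$ for $\nu<1$, and interception is impossible for $\nu=1$. Hence neither the condition $\nu<1$ nor the factor $1/(1-\nu)$ can be improved.

### 5.2 Case B: incompressibility

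Let $w$ be smooth and compactly supported, with $w(x)=2x$ on the unit circle. It satisfies (A1) and (A3), and its averages over large disks are arbitrarily small. No feasible path crosses the unit circle inward, so a target at the origin cannot be reached from outside. Thus (A2) cannot be dropped.

### 5.3 Case C: the logarithm

Fix any $M>1$ and $0<r_0<\rho$. Let $x^\perp$ be the rotation of $x$ through $\pi/2$, and consider the vortex

$$w(x)=M f(|x|)\,\frac{x^\perp}{|x|},\qquad f(r)=\min\{r/r_0,\ 1,\ (2-r/\rho)^+\}. \tag{8}$$

It is incompressible and has Lipschitz constant $\Lambda=M/r_0$. Its averages over disks of radius $\ell=2\rho\sqrt{2M}$ have norm at most $1/2$. Let the target rest at the origin, and let $|x_0|=2\rho$. Theorem 2 gives $t_m\le C\rho\log(2+\rho\Lambda)$.

For a lower bound, put $\Psi=M|x|-\omega^\perp\cdot x$, so that $(M-1)|x|\le\Psi\le(M+1)|x|$. In the annulus $r_0\le|x|\le\rho$ we have $\dot x=(\nabla\Psi)^\perp$. There $\Psi$ changes only through the heading, and

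$$|\dot\Psi|=|\dot\omega^\perp\cdot x|\le\frac{|x|}{\rho}\le\frac{\Psi}{(M-1)\rho}. \tag{9}$$

Every intercepting path crosses the annulus. Therefore

$$t_m\ \ge\ (M-1)\,\rho\,\log\frac{(M-1)\,\rho\Lambda}{M(M+1)} .$$

So $t_m$ has the exact order $\rho\log(\rho\Lambda)$ as $\Lambda\to\infty$, for every $M>1$. An omnidirectional vehicle that always points at the origin arrives at time $2\rho$, regardless of $\Lambda$.

### 5.4 Case D: a target that is never intercepted

In (8), let the core shrink according to

$$r_0(t)=\frac{(M-1)\rho}{2(M+1)}\exp\Big(-\frac{t^+}{(M-1)\rho}\Big).$$

This field is continuous, bounded, locally Lipschitz, incompressible and supported in a fixed disk. It therefore meets all the hypotheses of [12, Theorem 1.2].

Suppose that a feasible path from $|x_0|=2\rho$ reaches the origin. Let $t$ be the first time with $|x(t)|=r_0(t)$. Integrating (9) from the last earlier time with $|x|=\rho$ gives

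$$(M+1)\,r_0(t)\ \ge\ \Psi(t)\ \ge\ (M-1)\rho\,\exp\Big(-\frac{t}{(M-1)\rho}\Big)=2(M+1)\,r_0(t),$$

which is impossible. Thus (A3) cannot be replaced by local Lipschitz continuity.

## 6 Conclusions

In a bounded incompressible drift field satisfying (A3), a Dubins vehicle can intercept every target that is uniformly slower than itself relative to the mean drift. The impact heading is arbitrary, and so is the impact time beyond the bound (6). The leading factor of this bound and its logarithmic dependence on the Lipschitz constant are sharp. For periodic fields, and for steady ergodic fields with mean slower than the vehicle, the long-range MTIP reduces to equation (7) when the target's relative velocity stays in $\nu K$ with $\nu<1$.

The proofs give existence and timing rather than a guidance law. They do not determine the weakest modulus of continuity that could replace (A3).

## Appendix A. Proofs for Section 3

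We use two known results.

*Bogovskii's theorem* [21, Section III.3]. Let $Q_0=(0,1)\times(-1,1)^n$. There is $C_0=C_0(n)\ge1$ such that every $\psi\in C_c^\infty(Q_0)$ of mean zero equals $\operatorname{div}_{t,x}G$ for some $G\in C_c^\infty(Q_0;\mathbb R^{1+n})$ with

$$\|\nabla_{t,x}G\|_2\le C_0\|\psi\|_2,\qquad \|G\|_\infty\le C_0\|\psi\|_\infty .$$

The second bound follows from the gradient estimate in $L^{n+2}$ and Morrey's inequality. We fix $\kappa=1/(8nMC_0)$.

*Krener's theorem* [22]. If the Lie algebra generated by a family of smooth vector fields has full rank at a point, then, for every $T>0$, the set reached from that point by following these fields forward for a total time at most $T$ has nonempty interior.

**Proof of Lemma 1.** (1) The flow $X_t$ of $w+\omega(t)$, started at time $a$, preserves volume. For each $x$, the function $t\mapsto u_{\omega(t)}(t,X_t(x))$ is nondecreasing, since a feasible path can be continued along this flow. This gives the inequality for the volumes.

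If $k$ is bounded and nondecreasing and $\phi\ge0$ is $C^1$, then $[k\phi]_a^b\ge\int_a^b k\dot\phi$. Apply this along each flow line and integrate over $x$. This proves (3) for smooth $\varphi$, and the Lipschitz case follows by mollification.

(2) Inequality (3), with a constant heading and a long time interval, gives $m_\omega\ge0$. Testing with a cutoff that equals $1$ on $Z$, vanishes outside the doubled cube and has gradient at most $C/R$ gives $m_\omega(Z)\le CR^n$.

The time marginal of $m_\omega$ is the distributional derivative of the nondecreasing function $V_\omega$. Hence $m_\omega((a,b)\times\mathbb R^n)\le V_\omega(b)-V_\omega(a)$. By part (1), $V_\omega(b)\le V(b+\rho\delta)$ and $V_\omega(a)\ge V(a-\rho\delta)$.

(3) Use (3) with $\omega(t)=\gamma((t-a)/\rho)$ and $b=a+\rho\delta$, and integrate over $a\in\mathbb R$. The result is

$$\iint\varphi\,(u_{\gamma(\delta)}-u_{\gamma(0)})\ \ge\ -\rho\int_0^\delta\langle m_{\gamma(s)},\varphi\rangle\,ds\qquad\text{for all }\varphi\ge0 .$$

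Reversing the arc gives the same bound for the opposite difference. $\square$

**Proof of Lemma 2.** Put $s=\kappa r/\delta$ and $J=\operatorname{diag}(r,\dots,r,\delta r)$. The substitution $t=a+st'$, $x=z(t)+Jx'$ maps $Q_0$ onto $Q$ and has constant Jacobian. Dropping the primes, it turns $sD_{\theta_j}$ into

$$L_j=\partial_t+(v+\xi_j)\cdot\nabla,\qquad v=sJ^{-1}(w+e-\dot z),\qquad \xi_j=sJ^{-1}(\theta_j-e).$$

The field $v$ is divergence free. Since $\|sJ^{-1}\|=\kappa/\delta^2$, we have $|v|\le2nM\kappa=1/(4C_0)$. Also $\xi_0=0$, and

$$\xi_j=\kappa\Big(\frac{\sin\delta}{\delta}e_j-\frac{1-\cos\delta}{\delta^2}e_n\Big)\quad(1\le j<n),\qquad \xi_n=\kappa\Big(-\frac{\sin\delta}{\delta}e_1-\frac{1-\cos\delta}{\delta^2}e_n\Big).$$

Both fractions lie in $[0.4,1]$. Thus $\xi_1,\dots,\xi_n$ is a basis whose matrix and inverse matrix have norm at most $C$, uniformly in $\delta$.

In the new variables, write $u_j=u_{\theta_j}$, $\mu_j=L_ju_j\ge0$ and $f=u-\bar u$. Take $\psi\in C_c^\infty(Q_0)$ of mean zero with $|\psi|\le2$, and let $G=(G_0,G')$ be given by Bogovskii's theorem. Expand $G'=\sum_{j=1}^nH_j\xi_j$. Then

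$$\int f\psi=\int f\,\partial_tG_0+\sum_{j=1}^n\int u\,\xi_j\cdot\nabla H_j .$$

Because $\operatorname{div}v=0$, we have $L_0f=\mu_0$. Therefore

$$\int f\,\partial_tG_0=-\int G_0\,d\mu_0-\int f\,v\cdot\nabla G_0 .$$

Because $\xi_j\cdot\nabla=L_j-L_0$, we also have

$$\int u\,\xi_j\cdot\nabla H_j=\int H_j\,d(\mu_0-\mu_j)+\int(u-u_j)\,L_jH_j .$$

The bounds on $G$ and $v$ now give

$$\int f\psi\le C\sum_{j=0}^n\mu_j(Q_0)+\tfrac14\|f\|_2\|\psi\|_2+C\|\psi\|_2\sum_{j=1}^n\|u-u_j\|_2 .$$

Let $\psi\to f$ in $L^2$ and apply Young's inequality. Since $u$ and $u_j$ take only the values $0$ and $1$, we obtain

$$\bar u(1-\bar u)|Q_0|=\|f\|_2^2\le C\sum_{j=0}^n\mu_j(Q_0)+C\sum_{j=1}^n\|u-u_j\|_1 .$$

In the original variables this reads

$$\bar u(1-\bar u)|Q|\le Cs\sum_{j=0}^nm_{\theta_j}(Q)+C\sum_{j=1}^n\int_Q|u-u_{\theta_j}| .$$

By Lemma 1(3), the last sum is at most $\rho\delta\,m^\delta(Q)$. $\square$

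**Proof of Lemma 3.** The first bound follows from Lemma 1(2) and (3).

For the second, let $r=2(|h|+\rho)/\kappa$. Take a fixed $(r,1)$-box and all its translates by integer multiples of a quarter of each side. These boxes have bounded overlap, and any two points differing by $h$ lie in a common box. For each box $Q$, Lemma 2 gives

$$\int_{Q\cap(Q-h)}|u(\cdot+h)-u|\le2\int_Q|u-\bar u|=4\bar u(1-\bar u)|Q|\le Cr\,m^1(Q).$$

The boxes that meet $Z$ lie in a cube of side $CR$. Sum over them and use Lemma 1(2). $\square$

**Proof of Lemma 4.** *Step 1: the volume becomes positive.* On $\mathbb R\times\mathbb R^n\times\mathbb S$ consider $X=\partial_t+(w+\omega)\cdot\nabla$. For $i<j$, let $Y_{ij}$ be the field $\omega\mapsto A_{ij}\omega$ on $\mathbb S$, where $A_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$. The fields $X$ and $X+Y_{ij}/\rho$ generate feasible paths. Their Lie algebra contains $X$, the $Y_{ij}$, and

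$$[Y_{ij},X]=(A_{ij}\omega)\cdot\nabla,\qquad [Y_{ij},[Y_{ij},X]]=(A_{ij}^2\omega)\cdot\nabla .$$

The vectors $A_{ij}\omega$ span the orthogonal complement of $\omega$, and $\sum_{i<j}A_{ij}^2\omega=-(n-1)\omega$. So the rank is full. By Krener's theorem, $V_\omega(t)>0$ for some $\omega$ and some $t\le\rho/2$. Lemma 1(1) then gives $V(4\rho)>0$.

*Step 2: a covering.* For any $r>0$ define

$$\delta(r)=\min\big\{1,\sqrt{\sigma(r)+r/\rho}\big\},\qquad \Delta(r)=\frac r{\delta(r)}+\rho\,\delta(r),\qquad W(r)=\delta(r)\,r^n .$$

Fix $r$ and omit it from the notation. Note that $\sigma(r)\le2M\delta^2$. Let $s=\kappa r/\delta$, and let $\|\cdot\|$ be the norm whose open unit ball is $P$.

Consider solutions of $\dot z=w(t,z)+e$ on $[a,a+s]$. Each is the center of an $(r,\delta)$-box, because $\sigma(\sqrt n\,r)\le2nM\delta^2$. While two solutions are within $\|\cdot\|$-distance $2$, their velocities differ by at most $\sigma(2\sqrt n\,r)\le4nM\delta^2$. Hence, if their distance is at most $1$ at some time, it differs from that value by at most

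$$4nM\delta^2\,\frac{s}{\delta r}=4nM\kappa\le\frac12$$

on the whole interval.

Take as centers the solutions that start on the lattice $\frac r2\mathbb Z^{n-1}\times\frac{\delta r}2\mathbb Z$. Every solution starts within distance $1/4$ of a lattice point, so it stays in the corresponding box. A solution can visit a box only if it starts within distance $3/2$ of its center. Thus these boxes cover $(a,a+s)\times\mathbb R^n$, with overlap at most $7^n$.

*Step 3: growth at one scale.* We claim that, for every $t$,

$$V(t+4\Delta)\ge\min\{W,\ (1+c)V(t)\}. \tag{10}$$

Suppose that $V(t+4\Delta)<W$. Put $a=t+\rho\delta$, and choose $b$ so that $b-a\in[\Delta,2\Delta]$ is a multiple of $s$. Then $b+\rho\delta\le t+4\Delta$. Apply Step 2 to each subinterval of length $s$. Since $|P|=2^nW$, each box has $\bar u\le1/2$, so Lemma 2 gives $\int_Qu\le C\Delta\,m^\delta(Q)$. Summing and using Lemma 1(2), we get

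$$\Delta\,V(t)\le\int_a^bV\le C\Delta\,\big(V(t+4\Delta)-V(t)\big).$$

This proves (10).

*Step 4: summation over scales.* Let $r\ge\rho$ and $r_k=2^{-k}r$. By Step 1, $V(4\rho)\ge W(r_k)$ for some $k$. Since $W(r_k)\le2^{n+1}W(r_{k+1})$, inequality (10) shows that $V$ passes from the level $W(r_{k+1})$ to the level $W(r_k)$ within time $C\Delta(r_k)$. Hence $V(t)\ge W(r)=r^n$ for

$$t\ge4\rho+C\sum_{k\ge0}\Delta(r_k).$$

If $r_k\ge\rho$, then $\Delta(r_k)\le2r_k$. If $r_k<\rho$, then $\delta(r_k)^2\ge r_k/\rho$, and so

$$\Delta(r_k)\le2\rho\,\delta(r_k)\le2\sqrt{\rho r_k}+2\rho\sqrt{\sigma(r_k)}\le2\sqrt{\rho r_k}+C\rho\int_{r_k/2}^{r_k}\sqrt{\sigma(q)}\,\frac{dq}{q}.$$

The sum is therefore at most $C(r+\rho\Gamma)$. $\square$

**Proof of Lemma 5.** Let $\beta'=4^{-n}\beta$ and $r=kR$, with $k\ge1$ to be chosen. By Lemma 4, $V(t)\ge r^n$ for $t\ge T:=C'r$, where $C'=C'(n,M)\ge2$.

Tile $(T,\infty)\times\mathbb R^n$, up to a null set, by fixed $(2R,1)$-boxes. Keep those that meet $\{T<t<2T,\ u=1\}$. They lie within distance $Cr$ of the origin. If each of them had $\bar u\le1-\beta'$, Lemmas 2 and 1(2) would give

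$$\beta'\,T\,r^n\le\sum_Q\bar u(1-\bar u)|Q|\le CR\,r^n .$$

This fails when $k$ is a large multiple of $1/\beta'$. Fix such a $k$. Then there are a time $t'\in(T,3T)$ and a cube of side $4R$, centered at a point $x_a$ with $|x_a|\le Cr$, whose part outside $U_e(t')$ has volume at most $\beta R^n$.

Put $a=t'+\pi\rho$. Given $\omega$, choose a heading history from $e$ to $\omega$ on $[t',a]$. Its flow preserves volume and moves each point by at most $\pi(M+1)\rho\le R$. The preimage of $B(x_a,R)\setminus U_\omega(a)$ lies in the cube and outside $U_e(t')$, which proves the bound. $\square$

**Proof of Lemma 6.** Put $L=\sqrt{(\ell+\rho)R}$, so that $\ell+\rho\le L\le R$. Note that $|\dot z|\le M+1$. The tube

$$\Omega=\{(t,x):\ a\le t\le b,\ |x-z(t)|\le R\}$$

is therefore covered by $C(b-a)/R$ cubes of side $2R$.

Let $p=\dot z-\bar w$ on the larger tube where the speed hypothesis holds, and let $p=0$ elsewhere. Let $v=\zeta*p$, where $\zeta$ is a standard space-time mollifier of radius $L$. Then $|v|\le1-\varepsilon$ and $|\nabla_{t,x}v|\le C/L$. The $L$-neighborhood of $\Omega$ lies in the larger tube, so $\operatorname{div}_xv=0$ on $\Omega$.

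We weight the headings by the Poisson kernel

$$g(t,x,\omega)=\frac{1-|v|^2}{|\omega-v|^n}.$$

It reproduces harmonic functions, so $\int g\,d\omega=1$ and $\int\omega g\,d\omega=v$. Moreover, $0<g\le C_\varepsilon$ and $|\nabla_{t,x}g|\le C_\varepsilon/L$.

Fix a smooth $\chi\ge0$ of integral one, supported in the unit ball, and put

$$\varphi(t,x)=R^{-n}\chi\Big(\frac{x-z(t)}R\Big),\qquad I(t)=\iint u_\omega\,\varphi\,g\,dx\,d\omega .$$

The hypotheses give $I(a)\ge1-C_\varepsilon\beta$ and $I(b)\le C_\varepsilon\beta$. Applying (3) for each constant heading, we get

$$I(b)-I(a)\ge\int_{\mathbb S}\int_\Omega u_\omega\,D_\omega(\varphi g)\,dx\,dt\,d\omega .$$

Here $|D_\omega(\varphi g)|\le C_\varepsilon R^{-n}/L$. By Lemma 3, replacing $u_\omega$ by $u$ changes the right-hand side by at most

$$C_\varepsilon\,\frac{b-a}{R}\,\frac\rho L\le C_\varepsilon\,\frac{b-a}R\,\frac LR .$$

After this replacement we can integrate over $\omega$. On $\Omega$,

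$$\int D_\omega(\varphi g)\,d\omega=\partial_t\varphi+w\cdot\nabla\varphi+\operatorname{div}_x(\varphi v)=\big[(w-\eta*w)-(p-\zeta*p)\big]\cdot\nabla\varphi .$$

Let $\Phi=u\,\mathbf 1_{[a,b]}(t)\,\nabla\varphi$. Moving both convolutions onto $\Phi$ bounds the remaining integral, in absolute value, by

$$(M+1)\sup_{|h|\le L}\|\Phi(\cdot+h)-\Phi\|_1 .$$

We shift the three factors of $\Phi$ one at a time. By Lemma 3, shifting $u$ contributes at most $C(b-a)L/R^2$. Shifting $\nabla\varphi$ contributes at most the same amount, because its Lipschitz constant is at most $CR^{-n-2}$. Shifting the time cutoff contributes at most $CL/R\le C(b-a)L/R^2$. Therefore

$$I(a)-I(b)\le C_\varepsilon\,\frac{b-a}R\,\frac LR ,$$

and the lemma follows. $\square$

**Proof of Theorem 1.** First suppose that $w$ is smooth and that $T=t_1-t_0$ lies in $[T_0,2T_0]$. Translate so that $t_0=0$ and $y(0)=0$. By (5), $|\dot y|\le M+1$.

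We choose the constants in the following order. Let $C_1\ge1$ be the constant of Lemma 6 for $\varepsilon/2$, and let $\beta=1/(4C_1)$. With $C_\beta$ from Lemma 5, put

$$C_2=(M+2)C_\beta,\qquad A=2C_\beta+4C_2/\varepsilon+M+3 .$$

Finally, put $R=C_3(\ell+\rho+\rho\Gamma)$ and $T_0=AR$, where $C_3=\max\{\pi(M+1),(4AC_1)^2\}$.

Lemma 5 gives $a\in[R,C_\beta R]$ and $x_a$ with $|x_a-y(a)|\le C_2R$, such that $|B(x_a,R)\setminus U_\omega(a)|\le\beta R^n$ for all $\omega$.

The substitution $(t,\omega,w)\mapsto(T-t,-\omega,-w)$ preserves (1) and (A1)–(A3). So Lemma 5 also applies backward from the terminal configuration. It gives $b\in[T-C_\beta R,T-R]$ and $x_b$ with $|x_b-y(b)|\le C_2R$, with the following property. For each $\omega$, and for all $x\in B(x_b,R)$ outside a set of volume at most $\beta R^n$, the configuration $(x,\omega)$ at time $b$ can be steered to $(y(T),\omega_1)$ at time $T$.

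Suppose that the terminal configuration is not reachable at time $T$. Then $|B(x_b,R)\cap U_\omega(b)|\le\beta R^n$ for every $\omega$.

Let $z=y+\lambda$, where $\lambda$ is continuous, affine on $[a,b]$ and constant on either side, and is chosen so that $z(a)=x_a$ and $z(b)=x_b$. Then $|\lambda|\le C_2R$. Since $b-a\ge4C_2R/\varepsilon$, we also have $|\dot\lambda|\le\varepsilon/2$. As $(C_2+M+3)R\le T_0$, condition (5) shows that $z$ satisfies the hypothesis of Lemma 6 with $\varepsilon/2$. That lemma yields

$$1\le C_1\beta+2AC_1/\sqrt{C_3}\le\tfrac34 ,$$

a contradiction.

For general $w$, let $w_k$ be space-time mollifications converging to $w$ locally uniformly. They satisfy (A1) and (A2), and their moduli are at most $\sigma$. The argument above uses $\Gamma$ only as an upper bound, so one value of $T_0$ serves for all $k$. For large $k$, (5) holds for $\eta*w_k$ with $\varepsilon/2$ in place of $\varepsilon$. Taking the constant in (4) that corresponds to $\varepsilon/2$, we obtain a connecting path for each such $w_k$. A subsequence converges uniformly to a connecting path for $w$.

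Finally, divide a longer time interval into pieces with lengths in $[T_0,2T_0]$, and concatenate the paths. The resulting path meets $y$ at the ends of each piece, and $|\dot x-\dot y|\le2(M+1)$. This gives the distance bound. $\square$

**Proof of Theorem 2.** Let $t$ satisfy (6). On $[0,t]$ put $y(s)=E(s)+(1-s/t)(x_0-E(0))$. Then $y(0)=x_0$, $y(t)=E(t)$, and

$$|\dot y-\bar w|\le\nu+d_0/t\le1-\varepsilon .$$

So Theorem 1 applies. The set of intercept times is closed by the Arzelà–Ascoli theorem, and hence has a least element. $\square$

## Appendix B. Proofs for Section 4

**Proof of Theorem 3.** Passing to the frame that moves with velocity $w_0$ shears the period lattice and at most doubles $M$. So we may assume that $w_0=0$. Averaging over a period cell then gives the mean drift $\bar w=0$.

Let $\mathcal D\subset\mathbb R^{1+n}$ be the set of displacements $(t_1-t_0,\,x(t_1)-x(t_0))$ of all feasible paths, with arbitrary initial data. It contains $0$, and it is closed by periodicity and compactness. Call a vector *universal* if it is the displacement of a feasible path for every choice of starting time, starting position and two end headings. By Theorem 1 with $\varepsilon=1/2$, every $(t,x)$ with $t\ge T_0$ and $|x|\le t/2$ is universal.

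Choose $d$ so that every point of $\mathbb R^{1+n}$ is within $d/2$ of the period lattice. Put $A=T_0+3d$ and $a=(A,0)$. Every vector within distance $d$ of $a$ is then universal.

*Gluing.* If $q_1,\dots,q_k\in\mathcal D$, then

$$q_1+\dots+q_k+(k+1)a\quad\text{is universal.} \tag{11}$$

Indeed, let $z$ be any starting point in space-time. Translate a path with displacement $q_i$ by a lattice vector, so that it begins within $d/2$ of $z+q_1+\dots+q_{i-1}+ia$. Each of the $k+1$ remaining gaps is within $d$ of $a$, and can be filled with the required headings.

In particular, $\mathcal D+3a$ is closed under addition. The closed cone $\mathcal C$ that it generates is therefore convex. Since speeds are bounded, $\mathcal C=\{(t,tv):t\ge0,\ v\in K\}$ for a compact convex set $K$. For $|v|<1$, Theorem 1 gives $(t,tv)\in\mathcal D$ for all large $t$, so $K$ contains the closed unit ball. The inclusion $\mathcal D+3a\subset\mathcal C$ proves (1) for every $\tau\ge3A$.

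*Halving.* The Hobby–Rice theorem [23] says that, given $k$ integrable functions on an interval, one can cut the interval into at most $k+1$ pieces and assign signs to the pieces so that all $k$ signed integrals vanish. Apply it to $1,\dot x_1,\dots,\dot x_n$ along a path with displacement $q$. The positive pieces, padded with zeros, express $q/2$ as a sum of $n+2$ elements of $\mathcal D$. By (11), $q/2+(n+3)a\in\mathcal D$. Iteration gives

$$2^{-k}q+(2n+6)(1-2^{-k})\,a\in\mathcal D\qquad(q\in\mathcal D,\ k\ge1).$$

Take $q=jp-3a$, where $p\in\mathcal D+3a$ and $j$ is a positive integer. Let $k\to\infty$ with $j2^{-k}$ tending to any given nonnegative number. Since $\mathcal D$ is closed, we obtain $\mathcal C+(2n+6)a\subset\mathcal D$. By (11), every element of $\mathcal C+(2n+8)a$ is universal. This proves (2) with $\tau=(2n+8)A$.

*The intercept time.* Return to the original frame, and put $H(t)=t-N_K(E(t)-x_0-tw_0)$. This function is continuous and $H(0)\le0$. Subadditivity of $N_K$ gives

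$$H(t')-H(t)\ge(1-\nu)(t'-t)\qquad(t'\ge t). \tag{12}$$

Hence $H$ has a unique zero $t_*$. By (1), interception at time $t$ requires $H(t)\ge-\tau$. By (2), it is possible with every heading when $H(t)\ge\tau$. Together with (12), this proves (3).

If $v-w_0$ is interior to $K$, then (3) applies to a target of constant velocity $v$. Otherwise $N_K(v-w_0)\ge1$. The choice $E(0)=x_0+2\tau(v-w_0)$ then gives $H\le-2\tau$ at all times, so interception is impossible. $\square$

**Proof of Theorem 4.** *Step 1: connections at large scale.* By the multiparameter ergodic theorem [24, Section 7.1], almost surely $w(R\,\cdot)\to w_0$ weakly in $L^2_{\rm loc}$ as $R\to\infty$. Averages of $w(R\,\cdot)$ over balls of a fixed radius are equi-Lipschitz functions of the center. So, for every $\beta'>0$, the averages of $w$ over $B(x,\beta'R)$ tend to $w_0$, uniformly for $|x|\le2R$.

Apply Theorem 1 to straight segments, with margin $\varepsilon/2$ and $\ell=\beta'R$. Given $\beta\in(0,1)$, a small $\beta'$ makes $T_0\le\beta R$ for large $R$. Thus the following holds almost surely.

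**(P)** For all $\varepsilon,\beta\in(0,1)$ and all sufficiently large $R$, any two configurations with positions $x,y\in B(0,R)$ can be joined in exactly time $t$, whenever $t\ge\beta R$ and $|y-x-tw_0|\le(1-\varepsilon)t$.

Let $T(x,y)$ be the least time from $(x,e)$ to $(y,e)$. It is lower semicontinuous in $w$, hence measurable. It is stationary, and it satisfies the triangle inequality because $w$ is steady. Since $|w_0|<1$, (P) gives

$$\frac{|x-y|}{M+1}\le T(x,y)\le\frac{2|x-y|}{1-|w_0|}+o(R),\quad\text{uniformly for }x,y\in B(0,R). \tag{13}$$

*Step 2: the limit.* We use Kingman's theorem [25]: if $S$ preserves a finite measure, $0\le X_{i+j}\le X_i+X_j\circ S^i$, and $X_1$ is integrable, then $X_j/j$ converges almost everywhere. The times $T(x,y)$ are not known to be integrable, so we apply the theorem to an induced map.

Fix $p\in\mathbb R^n$. For $N\ge1$ let $G_N$ be the event that $T(0,kp)\le Nk$ for all integers $k\ge1$. By (13), the union of these events has full probability.

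On an event $G_N$ of positive probability, let $r_j$ be the $j$-th return time to $G_N$ under translation by $p$, and let $S$ be the first-return map. It preserves the restricted measure, and $r_1$ is integrable by Kac's lemma. The sequence $X_j=T(0,r_jp)$ is subadditive over $S$, and $X_1\le Nr_1$. Hence $X_j/j$ converges. By Birkhoff's theorem, $r_j/j$ converges to a finite limit that is at least $1$. So $X_j/r_j$ converges and $r_{j+1}/r_j\to1$. By (13), the limit

$$F(p)=\lim_{s\to\infty}T(0,sp)/s$$

exists almost surely.

Again by (13), $T(x,x+sp)-T(0,sp)=o(s)$ for every $x$. So $F(p)$ is translation invariant, and thus deterministic. Convergence for rational $p$, together with (13), gives almost surely

$$T(0,y)=F(y)+o(|y|)\quad\text{as }|y|\to\infty .$$

The function $F$ is Lipschitz and positively homogeneous, and $F(p)\ge|p|/(M+1)$. It is subadditive, because $T(sp,sp+sq)/s\to F(q)$ in probability by stationarity. Hence $K=\{F\le1\}-w_0$ is compact and convex. By (P), it contains the closed unit ball.

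*Step 3: exact times and headings.* Fix an initial configuration and a small $\varepsilon>0$, and let $t$ be large.

Suppose that $(y,\omega)$ is reachable at time $t$. By (P), we can precede the path by a path from $(0,e)$ and follow it by a path to $(y,e)$, each of duration $o(t)$. Thus $F(y)\le(1+\varepsilon)t$.

Conversely, let $F(y)\le(1-\varepsilon)t$. Use (P) to go to $(0,e)$ in time $\varepsilon t/4$. Continue to $(y,e)$ in time $T(0,y)\le(1-\varepsilon/2)t$. At least $\varepsilon t/4$ remains. Since $|w_0|<1$, (P) joins $(y,e)$ to any $(y,\omega)$ in exactly the remaining time.

Finally, $w_0\in K$ and $\pm x_0\in\varepsilon tK$. Therefore

$$x_0+tw_0+(1-3\varepsilon)tK\subset\{F\le(1-\varepsilon)t\},\qquad \{F\le(1+\varepsilon)t\}\subset x_0+tw_0+(1+3\varepsilon)tK .$$

This proves (1).

For (2), all speeds are bounded, so $t_*$ and every intercept time are at least $c\,d_0$. For large $d_0$, part (1) shows that interception at time $t$ requires $H(t)\ge-\varepsilon t$, and is possible with every heading if $H(t)\ge\varepsilon t$. Since $\varepsilon$ is arbitrary, (12) gives $t_m/t_*\to1$. $\square$

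## References

[1] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.* 79 (1957), 497–516.

[2] E. Cockayne. Plane pursuit with curvature constraints. *SIAM J. Appl. Math.* 15 (1967), 1511–1516.

[3] Y. Meyer, P. Isaiah and T. Shima. On Dubins paths to intercept a moving target. *Automatica* 53 (2015), 256–263.

[4] Y. Zheng, X. Shao, Z. Chen and W. Zhao. Time-optimal guidance to intercept moving targets by Dubins vehicles. arXiv:2012.11855.

[5] M. E. Buzikov and A. A. Galyaev. Minimum-time lateral interception of a moving target by a Dubins car. *Automatica* 135 (2022), 109968.

[6] Z. Chen, K. Wang and Y. Lu. Elongation of curvature-bounded path. arXiv:2109.02125.

[7] J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee and C.-H. Lee. On the reachability of 3-dimensional paths with a prescribed curvature bound. arXiv:2403.18707.

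[8] L. Techy and C. A. Woolsey. Minimum-time path planning for unmanned aerial vehicles in steady uniform winds. *J. Guid. Control Dyn.* 32 (2009), 1736–1746.

[9] E. Bakolas and P. Tsiotras. Optimal synthesis of the Zermelo–Markov–Dubins problem in a constant drift field. *J. Optim. Theory Appl.* 156 (2013), 469–492.

[10] J.-B. Caillau, S. Maslovskaya, T. Mensch, T. Moulinier and J.-B. Pomet. Zermelo–Markov–Dubins problem and extensions in marine navigation. *Proc. 58th IEEE Conference on Decision and Control*, 2019.

[11] D. Burago, S. Ivanov and A. Novikov. A survival guide for feeble fish. *Algebra i Analiz* 29 (2017), 49–59.

[12] D. Burago, S. Ivanov and A. Novikov. Feeble fish in time-dependent waters and homogenization of the G-equation. *Comm. Pure Appl. Math.* 73 (2020), 1453–1489. arXiv:1712.08395.

[13] S. Kryzhevich and E. Stepanov. The saga of a fish: from a survival guide to closing lemmas. *J. Differential Equations* 267 (2019), 3442–3474.

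[14] When does turbulence strictly help a feeble fish? Preprint, arXiv:2612.10915, 2026.

[15] P. Cardaliaguet, J. Nolen and P. E. Souganidis. Homogenization and enhancement for the G-equation. *Arch. Ration. Mech. Anal.* 199 (2011), 527–561.

[16] J. Xin and Y. Yu. Periodic homogenization of the inviscid G-equation for incompressible flows. *Commun. Math. Sci.* 8 (2010), 1067–1078.

[17] P. Cardaliaguet and P. E. Souganidis. Homogenization and enhancement of the G-equation in random environments. *Comm. Pure Appl. Math.* 66 (2013), 1582–1628.

[18] H. Dietert, F. Hérau, H. Hutridurga and C. Mouhot. Quantitative geometric control in linear kinetic theory. arXiv:2209.09340.

[19] D. Burago. Periodic metrics. *Adv. Soviet Math.* 9 (1992), 205–210.

[20] H. V. Tran and Y. Yu. Optimal convergence rate for periodic homogenization of convex Hamilton–Jacobi equations. arXiv preprint, 2021.

[21] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed. Springer, 2011.

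[22] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12 (1974), 43–52.

[23] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16 (1965), 665–670.

[24] V. V. Jikov, S. M. Kozlov and O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[25] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. Ser. B* 30 (1968), 499–510.
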